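# On the Average-Case Complexity of Policy Iteration on Random Layered Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study policy iteration on random one-player stochastic games. There are $n$ states, arranged in layers of width $w$, where $(\ln n)^4\le w\le\sqrt n/\ln n$. Each state has two actions, each action is a uniformly random probability distribution on the next layer, and the only payoffs are at the sinks. We prove that if the states are numbered at random, the simple policy iteration algorithm makes $e^{\Theta(\sqrt n)}$ switches with probability tending to 1. The same bound holds for Bland's simplex rule with a random order of the variables. On almost every such game it also holds for the expected number of switches of Random-Facet. Thus a typical game of this kind is a worst case for Random-Facet, up to the constant in the exponent. The proof shows that backward induction on these games is chaotic.

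## 1. Introduction

Policy iteration can be slow on games that are built to mislead it. Melekopoglou and Condon [16] built such games for four versions of the algorithm, and asked how it performs on average, on reasonable distributions of games. Experience with the simplex method suggests a polynomial bound. We show that for several classical versions of the algorithm this expectation is wrong: a long layered game with independent random transition probabilities almost always forces superpolynomially many switches. The games are described in Section 1.1, and the algorithms and results in Section 1.3.

### 1.1. Description of the Random Games

A **layered game** of width $w$ and height $H$ has $n=wH$ **min vertices**, with $w$ in each of the layers $1,\dots,H$. Layer 0 consists of $w$ sinks, of which $\lfloor w/2\rfloor$ have value 0 and the others have value 1. Each min vertex has two **edges**, labeled 0 and 1. An edge in layer $t$ carries positive **weights** $\xi_1,\dots,\xi_w$. A token sent along it moves to the $i$th vertex of layer $t-1$ with probability $\xi_i/\sum_j\xi_j$. The **start vertex** sends the token to a uniformly random vertex of layer $H$.

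A **strategy** chooses one edge at every min vertex. The **value** of a vertex under a strategy is the probability of reaching a sink of value 1 from it, and the player wants to minimize the values. If $x\in\mathbb R^w$ is the vector of values in layer $t-1$, the value of an edge $e$ in layer $t$ is
$$Q_e(x)=\frac{\sum_i\xi_ix_i}{\sum_i\xi_i}.$$
The value of a min vertex is that of its chosen edge. The game is thus a finite-horizon Markov decision process with terminal costs.

In a **random layered game** all weights are independent copies of one random variable $\xi$. We assume throughout that $\xi$ is positive and not constant, and that $\mathbf E e^{z\xi}<\infty$ for some $z>0$. Two cases are of particular interest.

— If $\xi$ is exponential, every edge is a uniformly random probability distribution on the layer below.

— If $\xi$ is uniform on $\{1,2\}$, the game can be written as a simple stochastic game in the sense of [16], with $O(nw)$ vertices. Replace each edge by a binary tree of fair coin tosses (average vertices) with $O(w)$ equally likely outcomes. Send $\xi_i$ outcomes to vertex $i$ and the unused ones back to the root. Treat the start vertex in the same way.

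### 1.2. Previous Work

Exponential worst-case bounds were proved in [16] for algorithms that switch one vertex at a time, and by Fearnley [7] for the algorithm that switches all switchable vertices. Christ and Yannakakis [6] proved superpolynomial bounds that survive perturbation of the numerical data. All of these results use graphs designed to simulate a counter. The games themselves are not hard. One-player games are linear programs, and a polynomial algorithm for two players has recently been announced (see the account in [2]).

The average-case results known to us are mostly positive. They include the polynomial bounds of Borgwardt [5] and of Adler and Megiddo [1] for parametric simplex rules, and those of Tovey [18] for abstract local search. Loff and Skomra [12] prove smoothed polynomial bounds for a form of policy iteration on deterministic games. We know of no earlier superpolynomial lower bound for a classical pivot rule on games whose transition weights are independent and identically distributed.

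The Random-Facet rule is due to Kalai [11] and to Matoušek, Sharir and Welzl [15]. Ludwig [13] applied it to stochastic games. With $n$ binary choices its expected number of switches is at most $e^{2\sqrt n}$ (Gärtner [9]). Matoušek [14] proved a lower bound $e^{\Omega(\sqrt n)}$ on a random family of abstract problems, but the linear programs in that family are solved in expected polynomial time [9]. For actual linear programs with $m$ inequalities, Friedmann, Hansen and Zwick [8] proved worst-case bounds of $2^{\tilde\Omega(m^{1/3})}$ for Random-Facet and $2^{\tilde\Omega(\sqrt m)}$ for Bland's rule [4] with a random order. Our games have $m=2n$, so our bound for typical instances exceeds both.

We use three known ideas. Increasing subsequences count the steps of such algorithms in [8]. The relation between Ludwig's algorithm and a random numbering of the vertices appears in Auger, Coucheney and Strozecki [3]. Finally, the growth of small perturbations through random layers is familiar in the theory of neural networks. See Poole et al. [17], and Yang et al. [19] for the effect of subtracting the mean in each layer. Section 3 proves a version of this phenomenon for games of finite width, in which some vertices may make arbitrary choices.

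### 1.3. The Policy Iteration Algorithm

An edge is **improving** if its value is smaller than the value of its vertex, and the vertex is then **switchable**. Policy iteration repeatedly **switches** a vertex to an improving edge, until none is left. A switch lowers one value and raises none, so the algorithm halts. The switches are the simplex pivots of the usual linear program of the game.

The initial strategy is arbitrary, but is fixed before any random choice is made. By relabeling, we assume that it uses edge 0 everywhere.

Give each edge $e$ a **rank** $r(e)$, and let the select procedure choose the improving edge of highest rank. We draw the ranks independently of the game, in one of two ways.

— Each vertex receives an independent uniform number in $[0,1]$, shared by its two edges. This is the **Simple Policy Iteration Algorithm** of [16], with the vertices numbered at random.

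— Each edge receives an independent uniform number in $[0,1]$. This is **Bland's rule**, with the variables in random order.

In both cases we may assume that edges at different vertices have different ranks.

Our lower bounds assume $w\ge(\ln n)^4$, and are exponential in
$$\lambda=\min\{\sqrt n,\ H/\ln w\}.$$
If also $w\le\sqrt n/\ln n$, then $\lambda=\sqrt n$. Theorem 4.4 shows that both algorithms make between $e^{\Omega(\lambda)}$ and $e^{3\sqrt n}$ switches, with probability tending to 1 as $\lambda\to\infty$. The lower bound holds even for reaching a strategy within $c/\sqrt w$ of optimal. Theorem 5.1 gives the same count for the **Topological Policy Iteration Algorithm** when one back edge is added to the game. Theorem 6.2 treats **Random-Facet** when $\xi$ has a density.

We scale $\xi$ to have mean 1, and write $s$ for its standard deviation. All constants depend only on the distribution of $\xi$. The positive constants $c$ and $K$ may change from line to line. The Euclidean norm is written $|x|$, and $\mathbf 1$ is the all-ones vector.

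## 2. Switches and Chains

In this section the game is any layered game. We give every switch a name that does not mention the time at which it occurs. This will let us study the whole execution one layer at a time.

**Definition 2.1.** For a strategy $S$ and a number $r$, let $R_r(S)$ be the strategy reached by running the algorithm from $S$ until no edge of rank greater than $r$ is improving.

A **chain** is a sequence of edges whose ranks and layers are both strictly increasing. Let $S(\emptyset)$ be the initial strategy. If $Ce$ is a chain with last edge $e$, put
$$T(Ce)=R_{r(e)}(S(C)).$$
Let $S(Ce)$ be obtained from $T(Ce)$ by choosing $e$ at its vertex, whether or not $e$ is improving. The empty chain is **live**, and $Ce$ is live if $C$ is live and $e$ is improving under $T(Ce)$.

**Lemma 2.1.** Fix the ranks.

(a) The choices and values of $S(C)$ and $T(C)$ in layers $1,\dots,t$ depend only on the weights in those layers.

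(b) Suppose that $C$ is live, its last edge $e$ is in layer $t$, and $r\ge r(e)$. Then $R_r(S(C))$ agrees with $S(C)$ in layers $1,\dots,t$, and has no improving edge of rank at least $r(e)$ in those layers.

**Proof:** Whether an edge in the first $t$ layers is improving depends only on the choices and weights in those layers. Whenever $R_r$ switches to such an edge, it is the highest ranked improving edge among them. When $R_r$ stops, none of them with rank above $r$ is improving. So $R_r$ acts on the first $t$ layers exactly as it would if the other layers were deleted. Part (a) follows by induction on the length of $C$.

For (b), no edge of rank above $r(e)$ is improving under $T(C)$. The switch to $e$ changes no edge value in the first $t$ layers, and leaves the vertex of $e$ unswitchable. Hence no edge of rank at least $r(e)$ in these layers is improving under $S(C)$, and $R_r$ does nothing there. □

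By the rank of a switch we mean the rank of the edge that it brings in.

**Lemma 2.2.** The switches of the algorithm are in one-to-one correspondence with the nonempty live chains. If a live chain begins with $e$, every switch up to the one corresponding to that chain has rank at least $r(e)$.

**Proof:** We define by induction a switch $\sigma(C)$ that takes the algorithm from $T(C)$ to $S(C)$. Let $Ce$ be live. The algorithm is at $S(C)$ just after $\sigma(C)$, or at the beginning if $C$ is empty. It then makes switches of rank above $r(e)$ until it reaches $T(Ce)$. There $e$ is the highest ranked improving edge, and we let $\sigma(Ce)$ be the switch to $e$. This description also proves the second assertion.

Define the *parent* of a switch to be the last earlier switch whose rank is no larger. The parent of $\sigma(Ce)$ is $\sigma(C)$, and there is no parent if $C$ is empty. A chain can therefore be recovered from its switch, so $\sigma$ is injective.

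We prove that $\sigma$ is onto by induction on time. Consider a switch to an edge $e$. If it has no parent, it is made from $R_{r(e)}(S(\emptyset))$ and equals $\sigma(e)$. Otherwise its parent is some $\sigma(C)$, and it is made from $R_{r(e)}(S(C))$. By Lemma 2.1(b), $e$ lies in a higher layer than the last edge of $C$. The two ranks are then different, so $Ce$ is a chain. It is live, and the switch is $\sigma(Ce)$. □

**Corollary 2.3.** On every layered game, with either kind of random ranks, the expected number of switches is at most $e^{2\sqrt{2n}}$. The number exceeds $e^{3\sqrt n}$ with probability at most $e^{-\sqrt n/6}$.

**Proof:** A set of $k$ edges in distinct layers forms a chain with probability $1/k!$. So the expected number of chains is at most
$$\sum_k\frac{(2n)^k}{(k!)^2}\le\Big(\sum_k\frac{(2n)^{k/2}}{k!}\Big)^2=e^{2\sqrt{2n}}.$$
Now apply Markov's inequality. □

## 3. Growth of a Perturbation

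For a lower bound we need many live chains. A single switch must therefore be able to reverse the preferences of vertices far above it.

The preferences in a layer do not change if the values below are shifted by a constant or multiplied by a positive number. So only the direction of the centered value vector matters. In suitable units the two edges of a vertex have nearly independent standard normal values, and their minimum has variance about $1-1/\pi$. A small perturbation passes through the minimum with no such loss. The angle between two nearby value vectors should thus grow by a factor of about $(1-1/\pi)^{-1/2}>1.2$ in each layer. Lemma 3.3 makes this precise, and the two lemmas before it supply the estimates.

**Definition 3.1.** For a nonconstant $x\in\mathbb R^w$ with mean $\bar x$, put $x^\circ=x-\bar x\mathbf 1$. The **direction** of $x$ is $u=x^\circ/|x^\circ|$, and its **unit** is $s|x^\circ|/w$. We call $x$ **flat** if $\max_i|u_i|\le3w^{-1/6}$. The **separation** $\operatorname{sep}(x,y)$ is the sine of the angle between the directions of $x$ and $y$. Equivalently,
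$$\operatorname{sep}(x,y)^2=\frac{\min_{\mu,\nu}|y-\mu\mathbf 1-\nu x|^2}{|y^\circ|^2}.\tag{1}$$

For a random edge and a vector $u$ orthogonal to $\mathbf 1$, let
$$G(u)=\frac ws\cdot\frac{\sum_i\xi_iu_i}{\sum_i\xi_i}.$$
This is linear in $u$. If $x$ has direction $u$, the value of the edge is $\bar x$ plus $G(u)$ units of $x$.

**Lemma 3.1.** Let $u,u',f$ be vectors of norm 1 orthogonal to $\mathbf 1$.

(a) $\Pr(|G(u)|>a)\le Ke^{-ca}$ for all $a\ge0$, uniformly in $w$ and $u$.

(b) Suppose that $w\to\infty$, that $u$ and $u'$ are flat, and that $\langle u,u'\rangle\to\rho$. Then $(G(u),G(u'))$ converges in distribution to a standard normal pair with correlation $\rho$.

(c) Suppose that $w\to\infty$, that $u$ is flat, and that $f\perp u$. Along a subsequence, $(G(u),G(f))$ converges in distribution to a pair $(U,W)$, where $U$ is standard normal and $W$ is independent of $U$, with mean 0 and variance 1.

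**Proof:** Put $g_i=(\xi_i-1)/s$ and $\beta=w/\sum_i\xi_i$, so that $G(u)=\beta\langle g,u\rangle$.

There is a $z_0>0$ with $\mathbf Ee^{zg_i}\le e^{Kz^2}$ for $|z|\le z_0$. Hence $\mathbf Ee^{\pm z_0\langle g,u\rangle}\le e^{Kz_0^2}$, and $\langle g,u\rangle$ has uniform exponential tails. By Chernoff's bound, $\Pr(\beta>2)\le e^{-cw}$. Since $|G(u)|\le w/s$ always, only $a\le w/s$ need be considered, and (a) follows.

As $\beta\to1$ in probability, we may ignore it in (b) and (c). Part (b) is then Lindeberg's central limit theorem.

For (c), let $J=\{i:|f_i|>w^{-1/12}\}$. Then $|J|\le w^{1/6}$, so $\sum_{i\in J}u_i^2\le9w^{-1/6}\to0$. It follows that
$$\sum_{i\notin J}u_if_i=-\sum_{i\in J}u_if_i\to0.$$
By Lindeberg's theorem, along a subsequence $\sum_{i\notin J}g_iu_i$ and $\sum_{i\notin J}g_if_i$ converge to independent normal variables. The first is standard, and the second may be degenerate. The sum $\sum_{i\in J}g_if_i$ is independent of both, and converges along a further subsequence. The sum $\sum_{i\in J}g_iu_i$ tends to 0. This gives the independence of $U$ and $W$. The mean and variance of $\langle g,f\rangle$ pass to the limit by the tail bound. □

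Now let $u,u'$ be flat directions at an angle $\theta\in(0,\pi]$. Let $G_0,G_1$ belong to two independent edges, and put
$$X=\min\{G_0(u),G_1(u)\},\qquad Y=\min\{G_0(u'),G_1(u')\}.$$
For a constant $\theta_0\in(0,\pi/2)$ to be chosen, put
$$Z=\frac{Y-X\cos\theta}{\sin\theta}\quad\text{if }\theta\le\theta_0,\qquad Z=Y\quad\text{if }\theta>\theta_0.$$
Write
$$\operatorname{Res}=\min_{\mu,\nu}\mathbf E(Z-\mu-\nu X)^2=\operatorname{Var}Z-\frac{\operatorname{Cov}(X,Z)^2}{\operatorname{Var}X}.$$

**Lemma 3.2.** There are constants $\theta_0$ and $\gamma\in(0,1)$ such that the following hold for all large $w$.

(a) $X,Y,Z$ have uniform exponential tails.

(b) $X$ and $Y$ have means in $[-1,1]$ and variances in $[0.67,0.69]$.

(c) $\operatorname{Res}\ge0.95$ if $\theta\le\theta_0$, and $\operatorname{Res}\ge\gamma$ otherwise.

**Proof:** For $\theta\le\theta_0$, write $u'=u\cos\theta+f\sin\theta$, where $f$ has norm 1 and is orthogonal to $u$ and $\mathbf 1$. Then
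$$Y=\min_{k\in\{0,1\}}\big(G_k(u)\cos\theta+G_k(f)\sin\theta\big).\tag{2}$$
Since $\cos\theta>0$, the variable $Z$ lies between $G_0(f)$ and $G_1(f)$. Thus (a) follows from Lemma 3.1(a). In particular, convergence in distribution implies convergence of moments below.

The minimum of two independent standard normals has mean $-1/\sqrt\pi$ and variance $1-1/\pi=0.681\ldots$. Hence (b) follows from Lemma 3.1(b).

Suppose that no $\theta_0$ gives the first bound in (c) for all large $w$. Then there is a sequence with $w\to\infty$, $\theta\to0$ and $\operatorname{Res}<0.95$, where $Z$ is given by the first formula. Let $k^*$ be the edge attaining $X$. By (2), $Z=G_{k^*}(f)$ unless
$$|G_0(u)-G_1(u)|\le|G_0(f)-G_1(f)|\tan\theta.$$
The probability of this event tends to 0, because the left side has a continuous limit law and the right side tends to 0 in probability. By Lemma 3.1(c), along a subsequence $(X,Z)$ converges to $(U_{k^*},W_{k^*})$. Here $U_0,U_1,W_0,W_1$ are independent and $k^*$ minimizes $U_k$. The variable $W_{k^*}$ is independent of $U_{k^*}$ and has variance 1. So $\operatorname{Res}\to1$, a contradiction.

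Fix $\theta_0$, and suppose that no $\gamma$ works. Then there is a sequence with $w\to\infty$, $\theta>\theta_0$, $\cos\theta\to\rho<1$ and $\operatorname{Res}\to0$. We use Lemma 3.1(b) and the identity $2\min\{a,b\}=a+b-|a-b|$. They show that the limit of $(X,Y)$ is
$$X_\infty=\frac{A-|B|}{\sqrt2},\qquad Y_\infty=\frac{A'-|B'|}{\sqrt2},$$
where $(A,A')$ and $(B,B')$ are independent standard normal pairs, each with correlation $\rho$. The two variables have equal variances, so a zero residual would make $Y_\infty-X_\infty$ or $Y_\infty+X_\infty$ constant. But the first has variance at least $1-\rho>0$, and the second has variance at least $\frac12\operatorname{Var}(|B|+|B'|)>0$. □

During policy iteration a layer is not fully optimized, and the choices of its low ranked vertices depend on the history of the execution. The next definition lets those choices be arbitrary.

**Definition 3.2.** Consider one layer and a set $F$ of its vertices. A **successor** of $x\in\mathbb R^w$ is a vector $x'$ in which each $x'_v$ is the value $Q_e(x)$ of one of the two edges of $v$, and is the smaller of the two whenever $v\in F$.

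**Lemma 3.3.** There are constants $\varepsilon,\delta\in(0,1)$ with the following property. Let $w$ be large, and fix flat vectors $x,y$ and a set $F$ with $|F|\ge(1-\varepsilon)w$. With probability at least $1-\exp(-cw^{1/3})$ over the weights of the layer, all of the following hold.

(a) Every successor of $x$ or $y$ is flat.

(b) For all successors $x'$ of $x$ and $y'$ of $y$,
$$\operatorname{sep}(x',y')\ge\min\{1.1\operatorname{sep}(x,y),\ \delta\}.$$

(c) If two successors of $y$ differ in exactly one coordinate, and there by at least one unit of $y$, their separation is at least $w^{-1/2}$.

**Proof:** Let $u,u'$ be the directions of $x,y$, and let $\theta$ be their angle. After shifting and scaling, the edge values at $v$ are $G_{v,k}(u)$ and $G_{v,k}(u')$, and the units are 1. Let $X_v,Y_v,Z_v$ be the variables of Lemma 3.2 at $v$, with $Z_v=0$ if $\theta=0$. Put
$$M_v=1+\sum_{k=0}^1\big(|G_{v,k}(u)|+|G_{v,k}(u')|\big).$$
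Let $K_0\ge1$ be a constant bounding $\mathbf EM_v^2$, and take $\varepsilon=0.01/K_0$.

These variables have uniform exponential tails, and are independent for different $v$. Except with probability $\exp(-cw^{1/3})$, all of them are at most $w^{1/3}$ in absolute value. Truncating them at this level changes their first and second moments, including mixed ones, by $o(1)$. The truncated variables, their squares and their products are bounded by $w^{2/3}$ and have bounded variances.

Fix a small constant $\kappa>0$. By Bernstein's inequality, except with probability $\exp(-cw^{1/3})$, the sum of each such quantity over $F$ is within $\kappa w$ of its expectation. The same holds for the sums over the complement of $F$. We assume all these events, and take $\kappa$ small enough for the estimates below.

The empirical variances of $X_v$ and $Y_v$ on $F$ are at least $0.66$. Every successor therefore has squared centered norm at least $0.66|F|\ge0.6w$. Its centered entries are at most $2w^{1/3}$ in absolute value. This proves (a).

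Every successor $y'$ of $y$ also satisfies
$$|y'^\circ|^2\le\sum_v(y'_v-\mathbf EY)^2\le\sum_{v\in F}(Y_v-\mathbf EY)^2+\sum_{v\notin F}M_v^2\le0.70w+0.02w=0.72w.\tag{3}$$

Part (b) is trivial if $\theta=0$. Otherwise consider
$$\Lambda=\min_{\mu,\nu}\sum_{v\in F}(Z_v-\mu-\nu X_v)^2.$$
The ratio $\Lambda/|F|$ is the formula for $\operatorname{Res}$ evaluated at the empirical moments. The true moments are bounded and $\operatorname{Var}X\ge0.67$, so this ratio is within $O(\kappa)$ of $\operatorname{Res}$. Thus $\Lambda\ge0.9w$ if $\theta\le\theta_0$, and $\Lambda\ge\gamma w/2$ otherwise.

Now apply (1) to $x',y'$, keeping only the coordinates in $F$ in the numerator. If $\theta\le\theta_0$, then on $F$ we have $x'_v=X_v$ and $y'_v=X_v\cos\theta+Z_v\sin\theta$. By (3),
$$\operatorname{sep}(x',y')^2\ge\frac{\Lambda\sin^2\theta}{0.72w}\ge1.25\sin^2\theta.$$
If $\theta>\theta_0$, then $\operatorname{sep}(x',y')^2\ge\Lambda/(0.72w)\ge\gamma/2$. This proves (b), with $\delta=\sqrt{\gamma/2}$.

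For (c), let $y',y''$ be the two successors. Since $y'$ is flat, the squared distance of a standard basis vector from the span of $\mathbf 1$ and $y'$ is at least $1-1/w-9w^{-1/3}\ge0.72$. The difference $y''-y'$ is such a basis vector times a number of absolute value at least 1. So (1) and (3) give $\operatorname{sep}(y',y'')^2\ge1/w$. □

Once two vectors are well separated, a new vertex has a constant chance of preferring different edges under them.

**Lemma 3.4.** There is a constant $p>0$ such that the following holds for large $w$ and a vertex with random weights. If $y$ is flat, then with probability at least $p$, the value of edge 1 under $y$ is at least one unit of $y$ below that of edge 0. If in addition $x$ is flat and $\operatorname{sep}(x,y)\ge\delta$, then with probability at least $p$, this happens while edge 0 has strictly smaller value than edge 1 under $x$.

**Proof:** Let $u,u'$ be the directions of $x,y$. If the second claim fails for every $p$, take a sequence with $w\to\infty$ along which the probability tends to 0 and $\langle u,u'\rangle\to\rho$. Then $\rho^2\le1-\delta^2$. By Lemma 3.1(b), the pair
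$$\big(G_1(u)-G_0(u),\ G_1(u')-G_0(u')\big)$$
converges to a nondegenerate normal pair. The limit gives positive probability to the open set $(0,\infty)\times(-\infty,-1)$, a contradiction. The first claim follows in the same way from the second coordinate alone. □

## 4. Simple Policy Iteration Algorithm and Bland's Rule

In this section $w\ge(\ln n)^4$ and $\lambda$ exceeds a large constant. Then $n$ and $w$ are large, and the failure probability in Lemma 3.3 is at most $n^{-20}$.

We first reveal the ranks and find one long chain with widely spaced edges (Lemma 4.1). We then reveal the weights from the bottom up. Each edge of the long chain has a constant chance of multiplying the number of live subchains by a constant factor (Lemmas 4.2 and 4.3).

**Definition 4.1.** Put $b=\lceil6\ln w\rceil$. A vertex is **high** if both its edges have rank above $\varepsilon/4$. A **staircase** of length $L$ is a sequence of vertices $v_1,\dots,v_L$, in layers $t_1,\dots,t_L$, with the following properties. Here $e_i$ denotes edge 1 of $v_i$.

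— $t_{i+1}>t_i+b$ for all $i<L$.

— $\varepsilon/8<r(e_1)<\dots<r(e_L)\le\varepsilon/4$.

— Edge 0 of $v_i$ has rank at least $r(e_i)$.

**Lemma 4.1.** For either kind of ranks, with probability at least $1-e^{-c\lambda}-n^{-2}$, every layer has at least $(1-\varepsilon)w$ high vertices and there is a staircase of length at least $c\lambda$.

**Proof:** The vertices fail to be high independently, each with probability at most $\varepsilon/2$. By Chernoff's bound, the first assertion fails with probability at most $He^{-cw}\le n^{-2}$.

Let $m=\lfloor\min\{\sqrt n,H/(2b)\}\rfloor$ and $h=\lfloor H/(2m)\rfloor$. Then $m\ge\lambda/15$ and $h\ge b$. For $1\le i\le m$, let block $i$ consist of layers $(2i-1)h+1,\dots,2ih$. It has at least $n/(4m)$ vertices. Divide $(\varepsilon/8,\varepsilon/4]$ into $m$ equal intervals.

Call a vertex of block $i$ a candidate if the rank of its edge 1 lies in the $i$th interval and the rank of its edge 0 is no smaller. This has probability at least $\varepsilon/(16m)$. So the blocks contain candidates independently, each with probability at least
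$$1-\exp\big(-\varepsilon n/(64m^2)\big)\ge1-e^{-\varepsilon/64}.$$
Except with probability $e^{-cm}$, at least $cm$ blocks contain a candidate. One candidate from each such block gives a staircase. □

Fix ranks with these two properties, and a staircase of length $L\ge c\lambda$. Only the weights are now random, and we consider only subchains of $e_1\cdots e_L$.

For a nonempty subchain $C$, no high vertex is switchable under $T(C)$. Take $F$ to be the set of high vertices of a layer. Then the value vector of $T(C)$ in that layer is a successor of its value vector in the layer below. By Lemma 2.1(a), the lower vector is determined by the lower weights. We may therefore apply Lemma 3.3 to any two such strategies, layer after layer, conditioning each time on the weights below.

**Definition 4.2.** A subchain $C$ of $e_1\cdots e_{i-1}$ is **$i$-ready** if it is live and the following hold in layer $t_i-1$ for every $j\ge i$.

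— The value vector of $T(Ce_j)$ is flat.

— If $C$ is nonempty, the value vector of $T(C)$ is also flat, and the two vectors have separation at least $\delta$.

By Lemma 2.1(a), the weights below layer $t_i$ determine which chains are $i$-ready.

**Lemma 4.2.** Let $i<L$, condition on the weights below layer $t_i$, and let $C$ be $i$-ready. Then:

(a) $C$ is $(i+1)$-ready with probability at least $1-n^{-18}$.

(b) $Ce_i$ is $(i+1)$-ready with probability at least $p/2$.

**Proof:** For (a), apply Lemma 3.3 to $T(C)$ and $T(Ce_j)$ in layers $t_i,\dots,t_{i+1}-1$, for each $j>i$. If $C$ is empty, use $T(e_j)$ for both strategies. Each successful application preserves flatness, and preserves separation at least $\delta$. There are at most $n^2$ applications.

For (b), let $y$ be the value vector of $T(Ce_i)$ in layer $t_i-1$. If $C$ is nonempty, let $x$ be that of $T(C)$. With probability at least $p$, the event of Lemma 3.4 occurs at $v_i$. Here we use the first claim of that lemma if $C$ is empty, and the second otherwise.

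On this event $S(C)$ uses edge 0 at $v_i$. This is clear if $C$ is empty. Otherwise, edge 0 is strictly better under $x$, and its rank exceeds every rank in $C$. It cannot be improving under $T(C)$, so $T(C)$ uses it, and so does $S(C)$. The operation $R_{r(e_i)}$ never switches to $e_i$. Hence $T(Ce_i)$ still uses edge 0 at $v_i$, while $e_i$ is better by at least one unit of $y$. Thus $Ce_i$ is live.

Let $j>i$. By Lemma 2.1(b), $T(Ce_ie_j)$ agrees with $S(Ce_i)$ up to layer $t_i$. So the value vectors of $T(Ce_i)$ and $T(Ce_ie_j)$ in layer $t_i$ are successors of $y$ that differ only at $v_i$, and there by at least one unit. Unless Lemma 3.3 fails for the pair $y,y$, they are flat and have separation at least $w^{-1/2}$.

Now apply Lemma 3.3 to these two strategies in layers $t_i+1,\dots,t_{i+1}-1$. There are at least $b$ such layers, and $1.1^b\ge\sqrt w$. The vectors in layer $t_{i+1}-1$ are therefore flat and have separation at least $\delta$. A union bound over all $j$ and all layers leaves probability at least $p-2n^{-18}\ge p/2$. □

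Different chains depend on the same weights, so the events in Lemma 4.2 may be strongly correlated. The next proof uses only their expectations.

**Lemma 4.3.** With probability at least $1-e^{-c\lambda}-n^{-2}$, the chain $e_1\cdots e_L$ has at least $e^{c\lambda}$ nonempty live subchains.

**Proof:** Let $N_i$ be the number of $i$-ready chains. The vector of sink values is flat. Repeated use of Lemma 3.3(a) shows that $N_1=1$ with probability at least $1-n^{-18}$.

Among the $i$-ready chains $C$, let $\psi_i$ be the fraction that are not $(i+1)$-ready. Let $\varphi_i$ be the fraction for which $Ce_i$ is $(i+1)$-ready. If $N_i=0$, put $\psi_i=0$ and $\varphi_i=1$. Then
$$N_{i+1}\ge(1-\psi_i+\varphi_i)N_i\ge(1-\psi_i)(1+\varphi_i)N_i.$$

By Lemma 4.2(a) and Markov's inequality, all the $\psi_i$ are at most $n^{-9}$, except with probability $n^{-8}$.

Given the weights below layer $t_i$, the variable $\varphi_i\in[0,1]$ has mean at least $p/2$. So it is at least $p/4$ with conditional probability at least $p/4$. These weights determine $\varphi_1,\dots,\varphi_{i-1}$. Hence the number of $i<L$ with $\varphi_i\ge p/4$ stochastically dominates a binomial variable with parameters $L-1$ and $p/4$. It is at least $p(L-1)/8$, except with probability $e^{-p(L-1)/32}$.

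Outside these exceptional events,
$$N_L\ge\tfrac12(1+p/4)^{p(L-1)/8}.$$
All the chains counted by $N_L$ are live, and at most one is empty. □

Together with Section 2, this gives our main theorem.

**Theorem 4.4.** Let $\xi$ be positive and not constant, with a finite exponential moment. There are constants $c,\lambda_0>0$ such that the following holds whenever $w\ge(\ln n)^4$ and $\lambda=\min\{\sqrt n,H/\ln w\}\ge\lambda_0$.

On a random layered game, run the simple policy iteration algorithm with a random numbering, or Bland's rule with a random order, from any fixed initial strategy. With probability at least $1-e^{-c\lambda}-1/n$:

(a) The number of switches is between $e^{c\lambda}$ and $e^{3\sqrt n}$.

(b) Throughout the first $e^{c\lambda}$ switches, the value of the start vertex exceeds its optimal value by at least $c/\sqrt w$.

In particular, if also $w\le\sqrt n/\ln n$, the number of switches is $e^{\Theta(\sqrt n)}$ with probability tending to 1.

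**Proof:** Part (a) follows from Lemmas 2.2, 4.1 and 4.3 and Corollary 2.3. Lemma 2.2 also shows that the first $e^{c\lambda}$ switches all have rank above $\varepsilon/8$.

For (b), call a vertex of layer 1 *stuck* if its edge 1 has rank at most $\varepsilon/8$ and is better than its edge 0 by at least one unit of the sink vector. This unit is at least $s/(3\sqrt w)$. A stuck vertex keeps edge 0 during the first $e^{c\lambda}$ switches.

By Lemma 3.4, the vertices of layer 1 are stuck independently, each with probability at least $p\varepsilon/8$. By Chernoff's bound, the following hold except with probability $Kwe^{-cw}\le n^{-2}$. At least $p\varepsilon w/16$ vertices are stuck. Every edge in layer 2 has total weight at most $2w$, and puts weight at least $p\varepsilon w/32$ on the stuck vertices.

Let $D(v)\ge0$ be the current value of $v$ minus its optimal value. The optimal value of a vertex is at most the optimal value of either of its edges. So if the current strategy uses $e$ at $v$, then $D(v)\ge Q_e(D)$. Hence $D\ge p\varepsilon s/(192\sqrt w)$ throughout layer 2. The same inequality carries this bound to every higher layer, and so to the start vertex. □

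With $\xi$ uniform on $\{1,2\}$ and $w$ of order $(\ln n)^4$, the theorem concerns simple stochastic games with $N=O(n\log^4n)$ vertices in all. Almost all of them need $\exp(\Omega(\sqrt N/\log^2N))$ switches.

## 5. Topological Policy Iteration Algorithm

The topological algorithm of [16] works on the strongly connected components of the game, beginning with those nearest the sinks. Within a component it selects as the simple algorithm does. It solves a layered game with at most $n$ switches.

The back edge used in [16] removes this advantage for random games too. Define the game **with restart** by replacing the sinks of value 1 in layer 0 with a single average vertex. This vertex moves to a sink of value 1 or to the start vertex, each with probability $1/2$.

**Theorem 5.1.** Under the assumptions of Theorem 4.4, run the topological algorithm with a random numbering on a random layered game with restart. With probability at least $1-e^{-c\lambda}-1/n$, it makes between $e^{c\lambda}$ and $e^{3\sqrt n}$ switches.

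**Proof:** The game halts with probability 1. Since the weights are positive, all min vertices lie in one strongly connected component, so the algorithm coincides with the simple one.

Under any strategy, the new average vertex has some value $z\ge1/2$. All vertex and edge values in the layers are $z$ times their values in the game without restart. The same edges are therefore improving in both games, and Theorem 4.4(a) applies. □

## 6. Random-Facet Algorithm

We use the form of Random-Facet for binary choices [9, 13]. A call has a set $J$ of vertices and a strategy $S$. If $J$ is empty, it returns $S$. Otherwise it chooses $v\in J$ uniformly and calls itself on $J\setminus\{v\}$ and $S$, obtaining $S'$. If $v$ is not switchable under $S'$, it returns $S'$. Otherwise it switches $v$, obtaining $S''$, and returns the result of a call on $J\setminus\{v\}$ and $S''$. In the first call, $J$ contains all min vertices.

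A game has **no ties** if under every strategy the two edges of each vertex have different values. We include a proof of the following relation (compare [3]).

**Lemma 6.1.** On a layered game with no ties, Random-Facet and the simple algorithm with a random numbering make the same expected number of switches.

**Proof:** Given $J$ and $S$, exactly one strategy agrees with $S$ outside $J$ and has no switchable vertex in $J$. This follows by induction on the layers. We show by induction on $|J|$ that both algorithms, restricted to $J$, reach this strategy with the same expected number of switches.

Let $v$ be the vertex chosen by Random-Facet, or the lowest numbered vertex of $J$ in the simple algorithm. In both cases $v$ is uniform. In the second case, given $v$, the order of $J\setminus\{v\}$ is uniform.

Both algorithms first work on $J\setminus\{v\}$ and reach a strategy $S'$ that depends only on $J$, $v$ and $S$. If $v$ is switchable, both switch it and work on $J\setminus\{v\}$ again, from $S''$. No vertex below the layer of $v$ changes in this second phase, so $v$ does not become switchable again. By linearity of expectation, both expected counts satisfy $f(\emptyset,S)=0$ and
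$$f(J,S)=\frac1{|J|}\sum_{v\in J}\Big(f(J\setminus\{v\},S)+\chi_v\,\big(1+f(J\setminus\{v\},S'')\big)\Big),$$
where $\chi_v$ is 1 if $v$ is switchable under $S'$ and 0 otherwise. □

**Theorem 6.2.** Make the assumptions of Theorem 4.4, and suppose that $\xi$ has a density. With probability at least $1-2e^{-c\lambda}-2/n$ over the game, the expected number of switches of Random-Facet from the fixed initial strategy is between $\frac12e^{c\lambda}$ and $e^{3\sqrt n}$.

**Proof:** If $x$ is not constant, each equation $Q_e(x)=a$ confines the weights of $e$ to a hyperplane. So $Q_e(x)$ has no atoms, and the $2w$ independent edge values of a layer are almost surely distinct. By induction on the layers, for each of the finitely many strategies, the game almost surely has no ties.

Apply Markov's inequality to the failure probability in Theorem 4.4. Outside a set of games of probability $2e^{-c\lambda}+2/n$, at least half of all numberings lead to at least $e^{c\lambda}$ switches. Lemma 6.1 now gives the lower bound, and together with Corollary 2.3 it gives the upper bound. □

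## 7. Conclusion and Open Problems

For widths between $(\ln n)^4$ and $\sqrt n/\ln n$, we have determined the typical number of switches of several policy iteration algorithms on random layered games, up to the constant in the exponent. The slow behavior needs no designed counter. A single switch grows into a change of preferences in the layers above it, and these algorithms redo their work after each such change.

The result concerns particular select procedures. Backward induction solves a layered game in linear time, and switching all switchable vertices at once takes at most $H$ iterations. Our proof says nothing about the difference and improvement algorithms of [16]. Is there a natural distribution on which they are slow? Does the lower bound hold for the improved Random-Facet algorithm of Hansen and Zwick [10]?

We have also used three features of the model: the width grows with $n$, each edge reaches the whole next layer, and all payoffs are at the sinks. We expect the lower bound to persist for large constant width when $\xi$ has a density, and for wide layers in which each edge has a large constant number of successors. We have not proved either statement. Independent costs in every layer would dominate the perturbations that we follow. Is the simple algorithm polynomial on average in that model, or on random games with no layers?
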